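# Branch-and-Bound for Least Trimmed Squares: A Short Proof of the Node Bound via Least-Norm Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Gómez and Mazumder (2026) give a mixed-integer formulation of penalized least trimmed squares with $n$ observations and $p$ features, and state that branch-and-bound solves it with $\mathcal O(\min\{4^n,n^{p+1}\})$ nodes. Their proof invokes the region count for hyperplane arrangements and charges infeasible leaves to integer leaves. We give a short, self-contained proof that needs neither step: each branched node defines a polyhedron whose least-norm point is determined by at most $p$ equations, and this point determines the path to the node up to ties. The original argument tacitly requires that at most $p$ residuals lie on the trimming threshold at once. In that case we obtain at most $86\,n^{p+1}$ nodes. We also show that the statement is false if ties are unrestricted, and that a tie-breaking test restores it for all data.

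**Key words:** robust statistics, mixed-integer optimization, branch-and-bound, least-norm points

## 1. Introduction

A few corrupted observations can ruin a least squares fit. Least trimmed squares (LTS), due to Rousseeuw (1984), protects the fit by discarding the observations with the largest residuals. Consider data $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, with $n>p\ge1$, and let $X$ be the matrix with rows $x_i^\top$. For $\lambda,\mu\ge0$, the penalized LTS problem is

$$
\min_{\beta\in\mathbb R^p}\ f(\beta):=\frac\lambda2\|\beta\|_2^2+\sum_{i=1}^n\min\Big\{\frac12r_i^2,\ \mu\Big\},\qquad r_i=y_i-x_i^\top\beta. \tag{1}
$$

Observation $i$ is trimmed when $|r_i|$ exceeds the threshold $b:=\sqrt{2\mu}$. We call it *tied* when $|r_i|=b$.

Problems of this kind can be solved by enumeration when $p$ is fixed. Lauer (2018) does so for unregularized capped losses and data in general position. Meng, Gómez and Mazumder (2026), henceforth MGM, build the threshold into a mixed-integer optimization (MIO) formulation. Their main theoretical result (their Proposition 5) is that ordinary branch-and-bound then creates $\mathcal O(\min\{4^n,n^{p+1}\})$ nodes. Xu et al. (2026) give an analogous bound for robust single-index models, also through hyperplane arrangements. Regions of an arrangement had earlier been used to count feasible leaves by Basu et al. (2020).

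### Contributions

We prove the node bound using only two elementary facts. A local minimizer of a strictly convex function is its unique global minimizer, and a consistent linear system in $p$ unknowns is equivalent to at most $p$ of its equations.

The proof applies to all data and gives $\mathcal O(\min\{4^n,2^\kappa n^{p+1}\})$ nodes, where $\kappa$ is the largest number of simultaneous ties. MGM state their result with no condition on ties, and in that literal form it is false: we exhibit instances with $p=1$ on which every tree has at least $2^{n/2}$ leaves. Their proof relies on a correspondence that holds only if $\kappa\le p$. Thus we recover their full bound on every instance to which their argument applies, with an absolute constant, and we cover the remaining instances as well.

The ingredients have precedents. Representing a polyhedron by an extremal point that few constraints determine is the idea behind the lowest-vertex count of cells (Matoušek 2002, Section 6.1) and behind LP-type problems (Sharir and Welzl 1992). Lauer (2018) enumerates subsets of threshold equations and tries both labels for each tie. Our contribution is to apply these ideas directly to the nodes of the tree. The lower bound uses the midpoint argument as in Dey and Shah (2021).

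### Outline

Section 2 recalls the formulation and its existing analysis. Section 3 contains the entire proof of the node bound. Section 4 examines ties and is not needed for that proof.

## 2. Review of the formulation and its existing analysis

### 2.1. The MIO formulation

With the abbreviation $w_i=w_i^+-w_i^-$, the formulation of MGM is

$$
\begin{aligned}
\min_{\beta,\,w^\pm,\,z^\pm}\quad&\frac\lambda2\|\beta\|_2^2+\sum_{i=1}^n\psi_i\\
\text{s.t.}\quad&w_i^+\ge bz_i^+,\qquad w_i^-\ge bz_i^-,&&i\in[n],\\
&|r_i-w_i|\le b\,(1-z_i^+-z_i^-),&&i\in[n],\\
&z_i^++z_i^-\le1,\qquad z_i^+,z_i^-\in\{0,1\},&&i\in[n],
\end{aligned}\tag{2}
$$

where

$$
\psi_i=\frac12(r_i-w_i)^2-d_iw_i^2+\mu(z_i^++z_i^-)+\frac{d_i(w_i^+)^2}{z_i^+}+\frac{d_i(w_i^-)^2}{z_i^-}.
$$

This is the objective as written in their Proposition 6. Their expanded display (9) has the opposite sign on $w$, evidently a misprint. The count in Section 3 does not depend on this sign.

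The parameters $d_i>0$ are *admissible* if the continuous relaxation is convex in the sense required by MGM, namely

$$
\frac12\|X\beta+w\|_2^2+\frac\lambda2\|\beta\|_2^2-\sum_{i=1}^nd_iw_i^2\ge0\qquad\text{for all }\beta,w. \tag{3}
$$

As usual, $0/0=0$, $a/0=\infty$ for $a>0$, and feasible points must have finite objective value. Hence $z_i^\pm=0$ forces $w_i^\pm=0$, both in (2) and in its relaxations.

MGM make three assumptions on the algorithm, and we keep them.

- **(A1)** At each node, the relaxation with $z_i^\pm\in[0,1]$ is solved exactly. In particular, infeasible nodes are not branched on.
- **(A2)** Each branching creates two children by fixing one variable $z_i^\pm$ to $0$ and to $1$.
- **(A3)** The branching variable is fractional in the solution of the relaxation.

### 2.2. Analysis via hyperplane arrangements

Associate with $z_i^+$ and $z_i^-$ the affine functions

$$
g_i^+(\beta)=r_i-b,\qquad g_i^-(\beta)=-r_i-b,
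$$

and list the $2n$ pairs of a variable and its function as $(z_j,g_j)$, $j\in[2n]$. A *region* is a nonempty set of the form

$$
\{\beta:\ g_j(\beta)>0\text{ for }j\in S,\ \ g_j(\beta)<0\text{ for }j\notin S\},
$$

and its *label* is the indicator vector of $S$.

MGM first identify the feasible binary vectors of (2) with the labels of regions. They bound the number of regions using the theorem of Cover (1965) and Zaslavsky (1975). In a tree with no pruning by bound, they then match each infeasible leaf with an integer leaf descending from its parent, and limit the number of leaves matched with any one integer leaf.

The first step depends on the *tie number*

$$
\kappa:=\max_{\beta\in\mathbb R^p}\ \big|\{j\in[2n]:g_j(\beta)=0\}\big|.
$$

Proposition 2 below shows that this step requires $\kappa\le p$.

## 3. The node bound via least-norm points

We cover the branched nodes by a small number of root-to-leaf paths.

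**Proposition 1.** *Let $M=\sum_{k=0}^p\binom{2n}{k}$. For arbitrary data, every branch-and-bound tree for (2) that satisfies (A1)–(A3) has at most*

$$
\min\{\,2\cdot4^n,\ \ 1+4n\,2^\kappa M\,\}
$$

*nodes.*

*Proof.* A fixed variable is not fractional, so a root-to-leaf path contains at most $2n$ branched nodes. This gives the first bound.

*Each branched node has a nonempty polyhedron.* Every feasible point of a relaxation satisfies

$$
z_j=1\ \Rightarrow\ g_j(\beta)\ge0,\qquad\quad z_j=0\ \Rightarrow\ g_j(\beta)\le0. \tag{4}
$$

Indeed, if $z_i^+=1$, then $z_i^-=w_i^-=0$ and $r_i=w_i^+\ge b$. If $z_i^+=0$, then $w_i^+=0$ and $r_i\le b-w_i^-\le b$. The case of $z_i^-$ is symmetric. For a branched node $v$, let $P_v\subseteq\mathbb R^p$ be defined by the inequalities (4) of the variables fixed at $v$. By (A1), $P_v$ is nonempty.

*There are few least-norm points.* Let $q_v$ be the point of $P_v$ with least Euclidean norm. Turn the inequalities of $P_v$ that are tight at $q_v$ into equations, and let $F$ be their solution set ($F=\mathbb R^p$ if there are none). The other inequalities are strict at $q_v$, so $q_v$ is a local minimizer of $\|\beta\|_2^2$ on $F$, and hence the unique global one. At most $p$ of the $2n$ equations $g_j=0$ suffice to define $F$. Therefore $q_v$ takes at most $M$ values as $v$ varies.

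*Each point gives few paths.* Every $u\in\{0,1\}^{2n}$ selects a root-to-leaf path, by following the child $z_j=u_j$ at each branching. Since $q_v\in P_v$, the values fixed at $v$ extend to a vector $u$ with

$$
u_j=1\ \text{ if }g_j(q_v)>0,\qquad u_j=0\ \text{ if }g_j(q_v)<0,
$$

and $v$ lies on the path of $u$. Given the point $q_v$, these conditions leave at most $\kappa$ entries of $u$ free.

Hence at most $2^\kappa M$ paths cover all branched nodes, and there are at most $2n\,2^\kappa M$ such nodes. Every node other than the root is one of the two children of a branched node. $\square$

**Corollary 1 (the bound of MGM).** *If $\kappa\le p$, the tree has at most $\min\{2\cdot4^n,\ 86\,n^{p+1}\}$ nodes.*

*Proof.* We have $\binom{2n}{k}\le(2n)^k/k!$, and the right side at least doubles at each step from $k=0$ to $k=p$. Thus $M\le2(2n)^p/p!$. Since $4^p/p!\le32/3$ and $n\ge2$,

$$
1+4n\,2^pM\ \le\ 1+8\,\frac{4^p}{p!}\,n^{p+1}\ \le\ 86\,n^{p+1}.\qquad\square
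$$

**Remark 1.** The proof never asks why a leaf was fathomed. It therefore holds for any node order, any choice among fractional variables and any additional pruning. It uses the formulation only through (4), and it needs no rank condition on $X$. $\blacksquare$

## 4. Ties at the trimming threshold

In this section $\mu>0$, since (1) is trivial for $\mu=0$. We will use the following converse of (4).

> $(\ast)$ If $\beta$ and a binary vector $z$ satisfy (4), then $w_i^\pm=\pm r_iz_i^\pm$ completes them to a feasible point of (2), with objective value $f(\beta)$.

To see this, note that $g_i^++g_i^-=-2b<0$ rules out $z_i^+=z_i^-=1$. If both variables are $0$, then $|r_i|\le b$, $w_i=0$ and $\psi_i=r_i^2/2$. If $z_i^\pm=1$, then $w_i^\pm=|r_i|\ge b$, $w_i=r_i$ and $\psi_i=\mu$. By the proof of (4), every feasible point of (2) has this form. In particular, (1) and (2) have the same optimal value.

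### 4.1. Data with few ties

We first check that the hypothesis of Corollary 1 is already implicit in the argument of MGM, and that it is generic.

**Proposition 2.** *The inequality $\kappa\le p$ holds in each of the following cases:*

1. *every feasible binary vector of (2) is the label of a region;*
2. *$X$ and $\mu>0$ are arbitrary, and $y$ lies outside a set of Lebesgue measure zero that depends on them.*

*Proof.* Suppose that $p+1$ functions $g_j$, $j\in J$, vanish at a point $q$.

For the first case, the affine functions vanishing at $q$ form a space of dimension $p$. Hence $\sum_{j\in J}c_jg_j\equiv0$ for some $c\ne0$. For $j\in J$, set $z_j=1$ exactly when $c_j>0$. For $j\notin J$, set $z_j=1$ exactly when $g_j(q)>0$. This vector is feasible by $(\ast)$. It labels no region, because $\sum_{j\in J}c_jg_j$ would be positive on that region.

For the second case, the $p+1$ functions belong to distinct observations because $b>0$. Let $I$ be the set of these observations. Then $y_I\in b\sigma+\operatorname{range}(X_I)$ for some $\sigma\in\{-1,1\}^{p+1}$. This is a proper affine subspace of $\mathbb R^{p+1}$, and there are finitely many choices of $I$ and $\sigma$. $\square$

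### 4.2. Data with many ties

The factor $2^\kappa$ in Proposition 1 cannot be removed, whatever rule selects the branching variable. The proof of the next result is in Appendix A.

**Proposition 3.** *Let $p=1$, $n=2m$, $\lambda=1$, $\mu=1/2$, and*

$$
(x_i,y_i)=(1,1)\ \text{ for }i\le m,\qquad(x_i,y_i)=(3m,0)\ \text{ for }i>m.
$$

*Then $\kappa=m$. For every admissible $d$, every tree that satisfies (A1)–(A3) and solves (2) to optimality has at least $2^m$ leaves.*

### 4.3. A tie-breaking test for arbitrary data

The large trees arise because a tied observation may be either kept or trimmed. Declaring it kept leads to the following test.

- **(T)** Before branching at a node, fathom it unless some $\beta$ satisfies $g_j(\beta)>0$ for all $z_j$ fixed to $1$ and $g_j(\beta)\le0$ for all $z_j$ fixed to $0$.

The test is one linear program in $p+1$ variables: maximize $\varepsilon\le1$ subject to $g_j\ge\varepsilon$ and $g_j\le0$, respectively, and check whether a positive value is attained.

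**Proposition 4.** *For arbitrary data, branch-and-bound with (A1)–(A3) and (T) solves (2) with at most $\min\{2\cdot4^n,\ 86\,n^{p+1}\}$ nodes.*

*Proof.* Let $\beta^*$ solve (1), and set $z_j^*=1$ exactly when $g_j(\beta^*)>0$. By $(\ast)$, this gives an optimal solution of (2). Every node containing this solution passes (T), so the algorithm remains correct.

The bound $2\cdot4^n$ holds as before. In the definition of $P_v$, replace each inequality $g_j\ge0$ by $g_j\ge\varepsilon$. The finitely many branched nodes all pass (T), so their polyhedra remain nonempty for some common $\varepsilon>0$.

Now repeat the proof of Proposition 1. Each $q_v$ is determined by at most $p$ of the $4n$ equations $g_j=0$ and $g_j=\varepsilon$. The node $v$ lies on the path of the single vector $u$ that has $u_j=1$ exactly when $g_j(q_v)>0$. As in Corollary 1, the number of nodes is therefore at most

$$
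1+4n\sum_{k=0}^p\binom{4n}{k}\ \le\ 1+8\,\frac{4^p}{p!}\,n^{p+1}\ \le\ 86\,n^{p+1}.\qquad\square
$$

## References

Basu A, Conforti M, Di Summa M, Jiang H (2020) Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

Cover TM (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14(3):326–334.

Dey SS, Shah P (2021) Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965.

Lauer F (2018) On the exact minimization of saturated loss functions for robust regression and subspace estimation. arXiv:1806.05833.

Matoušek J (2002) *Lectures on Discrete Geometry* (Springer, New York).

Meng X, Gómez A, Mazumder R (2026) Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

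Rousseeuw PJ (1984) Least median of squares regression. *Journal of the American Statistical Association* 79(388):871–880.

Sharir M, Welzl E (1992) A combinatorial bound for linear programming and related problems. *STACS 92*, Lecture Notes in Computer Science 577 (Springer, Berlin).

Xu T, Fattahi S, Gómez A, Küçükyavuz S (2026) Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.

Zaslavsky T (1975) Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society* 154.

## Appendix A. Proof of Proposition 3

Here $b=1$. The zeros of the functions $g_j$ are the four distinct points $0$, $2$ and $\pm1/(3m)$, each shared by $m$ functions. Thus $\kappa=m$.

**Step 1: The parameters $d_i$.** Fix $i\le m$. In (3), take $\beta=1$, $w_i=-2$ and $w_k=-x_k$ for $k\ne i$. This gives $1-4d_i-\sum_{k\ne i}d_kx_k^2\ge0$, so $d_i\le1/4$.

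**Step 2: The optimal value.** If $|\beta|\ge1/(3m)$, the last $m$ observations alone give $f(\beta)\ge m/2$. Otherwise, the inequality $\min\{\frac12(1-\beta)^2,\frac12\}\ge\frac12-|\beta|$ gives

$$
f(\beta)\ \ge\ m\Big(\frac12-|\beta|+\frac{9m^2\beta^2}{2}\Big)\ \ge\ \frac m2-\frac1{18m}.
$$

Hence the optimal value satisfies $f^*>m/2-1/16$.

Every leaf of a completed tree is fathomed by infeasibility, by integrality or by bound. In each case its relaxation has value at least $f^*$.

**Step 3: Many feasible points.** For $S\subseteq[m]$, define the point $A_S$ by $\beta=0$, $z_i^+=w_i^+=1$ for $i\in S$, and all other variables zero. It is feasible by $(\ast)$, so it satisfies the branching constraints of some leaf.

**Step 4: No two of these points share a leaf.** Suppose that $A_S$ and $A_{S'}$ share a leaf, with $S\ne S'$. Their midpoint is feasible for the relaxation at that leaf. At the midpoint, $\psi_i=0$ for $i>m$, and $\psi_i=1/2$ for every $i\le m$ outside the symmetric difference $S\triangle S'$. For $i\in S\triangle S'$ we have $r_i=1$ and $z_i^+=w_i^+=1/2$, so Step 1 gives

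$$
\psi_i=\frac18-\frac{d_i}4+\frac14+\frac{d_i}2=\frac38+\frac{d_i}4\ \le\ \frac12-\frac1{16}.
$$

The relaxation therefore has value at most $m/2-1/16<f^*$, contradicting Step 2. The $2^m$ points $A_S$ thus lie in distinct leaves. $\square$
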